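\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}

\begin{document}
\title[Dynkin games and the Markov property]{Dynkin games and the Markov property without viscosity comparison: a converse to dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Dynkin games, viscosity solutions, Markov selections, dynamic programming, Perron's method}

\subjclass[2020]{Primary 60G40, 60J25, 60H30; Secondary 35D40, 35K65, 91A55}

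\begin{abstract}
We consider an arbitrary selection of weak solutions to a stochastic differential equation with continuous coefficients, assuming neither uniqueness in law nor viscosity comparison. We prove that the values of all Dynkin games are viscosity solutions of their double obstacle problems if and only if the weak dynamic programming principle holds. The selection is then strong Markov wherever its laws are continuous. The values are all continuous viscosity solutions if and only if the selection is a Feller family, and this is also exactly when the two envelopes of the Stochastic Perron's method always agree. One obstacle is enough if the noise is never switched off. Linear equations are not enough and, without noise, neither are optimal stopping problems.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{BS2}, Bayraktar and S\^{\i}rbu study Dynkin games driven by a stochastic differential equation with merely continuous coefficients. One weak solution is chosen for every initial condition, and the choice need not be Markov, or even measurable. If the double obstacle problem satisfies viscosity comparison, their Stochastic Perron's method shows that the value of the game is nevertheless a continuous viscosity solution.

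We drop the comparison assumption and ask whether this conclusion \emph{can hold for all games when the selection is not Markov}. It cannot. The main idea is that the two players, acting together, turn a maximum principle for the values into a statement about conditional laws (Theorems \ref{converse} and \ref{feller}). The more technical part of the paper decides whether both players are needed. One player can imitate the other as long as there is noise (Theorem \ref{noise}), but not in general (Theorem \ref{counter}). With no player the result fails even in the presence of noise (Proposition \ref{linear}).

We keep the framework of \cite{BS2}: a finite horizon, the whole space, bounded pay-offs, no running cost and no discounting. We take the pay-offs to be continuous and the coefficients to have linear growth.

Two links between the Markov property and the equation are well known.

1. One goes from the process to the equation. Strong Markov selections exist by Krylov's theorem (\cite{Krylov}, \cite[Chapter 12]{SV}; see also \cite{CN}), and Dynkin games for Markov processes are solved in \cite{Stettner, EP}. Dynamic programming then gives the viscosity property, and its weak form is sufficient for this \cite{BT, DQS}. Park, Criens and Park \cite{PCP} have recently described the semigroups compatible with a given operator when uniqueness fails. The semigroup property is one of their axioms.

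2. The other goes from the equation to the process, through uniqueness. If comparison holds for enough linear equations, then the martingale problem is well posed, and so its solutions are Markov. See \cite[Remark 2.8]{BS1} and, in much greater generality, Costantini and Kurtz \cite{CK}. This route is closed once there are two solutions.

We go from the equation to the process \emph{without uniqueness}, and we know of no earlier result of this kind. The difficulty is that viscosity solutions cannot be identified with each other, or subtracted from each other. All we can do is compare them with constants. The outcome is the following: \emph{even if the double obstacle problems have many solutions, the values of the games are all continuous solutions only if the selection is Markov in the filtrations used by the players, and then the Stochastic Perron's method recovers every value.}

\section{The set-up and main results}

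Let $T>0$, and let $b:[0,T]\times\R^d\to\R^d$ and $\sigma:[0,T]\times\R^d\to\R^{d\times d'}$ be continuous, with $|b(t,x)|+|\sigma(t,x)|\le C(1+|x|)$. A \emph{selection} assigns to each $(s,x)\in[0,T]\times\R^d$ one weak solution $X^{s,x}$ of
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\quad s\le t\le T,\qquad X_s=x,
\end{equation}
together with its probability $\PP^{s,x}$ and its filtration $(\F^{s,x}_t)$. The filtration satisfies the usual conditions and may be larger than the one generated by $X^{s,x}$. No measurability in $(s,x)$ is assumed. We omit the superscripts when the initial condition is clear. Setting $X_t=x$ for $t\le s$, we obtain a law $P^{s,x}$ on $C([0,T];\R^d)$. By linear growth, these laws are tight when $x$ stays bounded.

By \emph{data} we mean a triple of bounded continuous functions $l,u:[0,T]\times\R^d\to\R$ and $g:\R^d\to\R$ with $l\le u$ and $l(T,\cdot)\le g\le u(T,\cdot)$. The maximizer and the minimizer choose stopping times $\tau$ and $\rho$ with values in $[s,T]$, and the pay-off is
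$$R(\tau,\rho):=\I_{\{\tau<\rho\}}l(\tau,X_\tau)+\I_{\{\rho\le\tau,\ \rho<T\}}u(\rho,X_\rho)+\I_{\{\tau=\rho=T\}}g(X_T).$$
The game has a value (see Lemma \ref{value}),
$$V(s,x):=\sup_\tau\inf_\rho\E^{s,x}[R(\tau,\rho)]=\inf_\rho\sup_\tau\E^{s,x}[R(\tau,\rho)].$$
We write $\oV$ and $\uV$ for its upper semi-continuous (USC) and lower semi-continuous (LSC) envelopes. Letting either player wait until $T$ shows that, for any selection,
\begin{equation}\label{terminal}
V(s,x)\to g(x_0)\quad\text{as }(s,x)\to(T,x_0).
\end{equation}
So the terminal condition is never in question. With $L_t:=\langle b,\nabla\rangle+\frac12\mathrm{Tr}(\sigma\sigma^T\nabla^2)$, the double obstacle problem is
\begin{equation}\label{pde}
\max\big\{v-u,\ \min\{-v_t-L_tv,\ v-l\}\big\}=0\quad\text{on }[0,T)\times\R^d.
\end{equation}
Sub- and super-solutions are meant in the viscosity sense, with $C^{1,2}$ test functions and local extrema relative to $[0,T)\times\R^d$.

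We speak of \emph{stopping data} when $u$ is a constant larger than $\sup l$ and $\sup g$. The minimizer then never stops, $V$ is the value of an optimal stopping problem, and \eqref{pde} reduces to the single obstacle problem.

\subsection{The value process}
Fix data and an initial condition. For a partition $\pi=\{0=t_0<\dots<t_n=T\}$, put $Z_T=Y^\pi_T:=g(X_T)$ and define, backwards down to time $s$,
$$Y^\pi_t:=\E[Z_{t_{k+1}}|\F_t]\quad(t_k\le t<t_{k+1}),\qquad Z_{t_k}:=l(t_k,X_{t_k})\vee\big(Y^\pi_{t_k}\wedge u(t_k,X_{t_k})\big),$$
using right-continuous versions. Let $o_\pi$ be the largest oscillation of $l(\cdot,X)$ or $u(\cdot,X)$ on an interval $[t_k,t_{k+1}]$. The next lemma is classical, see \cite{LM} and \cite[Section 2]{Kifer}. We include a proof because we need the approximation.

\begin{Lemma}\label{value}
There is a bounded right-continuous adapted process $Y=Y^{s,x}$ such that, for each stopping time $\theta$ and each $\eta>0$:
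\begin{enumerate}
\item $|Y_\theta-Y^\pi_\theta|\le\E[o_\pi|\F_\theta]$ for all $\pi$.
\item There is $\tau\ge\theta$ with $\E[\I_AR(\tau,\rho)]\ge\E[\I_AY_\theta]-\eta$ for all $A\in\F_\theta$ and $\rho\ge\theta$. The symmetric statement holds for the minimizer. In particular, $V(s,x)=\E[Y_s]$.
\item $Y$ is a sub-martingale between $\theta$ and $\inf\{t\ge\theta:Y_t\le l(t,X_t)+\eta\}\wedge T$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $\hat\theta$ for the first point of $\pi$ strictly after $\theta$, with $\hat T=T$. Let $\tau^\pi_\theta$, respectively $\rho^\pi_\theta$, be the first $t_k\ge\hat\theta$ at which $Y^\pi\le l$, respectively $Y^\pi\ge u$, or $T$ if there is none. From $\hat\theta$ on, $Z$ is a discrete sub-martingale until $\tau^\pi_\theta$ and a super-martingale until $\rho^\pi_\theta$. For $\tau,\rho\ge\theta$, considering who stops first gives
$$Z_{\tau^\pi_\theta\wedge\hat\rho}\le R(\tau^\pi_\theta,\rho)+o_\pi,\qquad Z_{\hat\tau\wedge\rho^\pi_\theta}\ge R(\tau,\rho^\pi_\theta)-o_\pi .$$
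Therefore
\begin{equation}\label{saddle}
\E[R(\tau,\rho^\pi_\theta)-o_\pi|\F_\theta]\le Y^\pi_\theta\le\E[R(\tau^\pi_\theta,\rho)+o_\pi|\F_\theta].
\end{equation}
It follows that $|Y^\pi_\theta-Y^{\pi'}_\theta|\le\E[o_\pi+o_{\pi'}|\F_\theta]$. By Doob's inequality there is a process $Y$ with $\sup_t|Y^\pi_t-Y_t|\to0$ in $L^2$ as the mesh tends to zero. This gives (i) and (ii).

For (iii), let $\theta'$ be a stopping time between the two given times. Apply the right half of \eqref{saddle} at $\theta$ with $\rho=\rho^\pi_{\theta'}$, and the left half at $\theta'$ with $\tau=\tau^\pi_\theta\vee\theta'$. The two pay-offs differ only on $\{\tau^\pi_\theta<\theta'\}$, which is contained in $\{\sup_t|Y^\pi_t-Y_t|\ge\eta\}$. In the limit, $Y_\theta\le\E[Y_{\theta'}|\F_\theta]$.
\end{proof}

By construction, replacing $(l,u,g)$ by $(-u,-l,-g)$ changes the signs of $Y$ and $V$. We refer to this as \emph{symmetry}. For stopping data, $Y$ is the Snell envelope.

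\subsection{A converse to dynamic programming}
The variable $Y_t$ is the value of what remains of the game at time $t$, while $V(t,X_t)$ is the value of a new game started from $(t,X_t)$. They are computed from different weak solutions, and a priori they are unrelated. The following is a pathwise form of the principle of Bouchard and Touzi \cite{BT}.

\begin{Definition}
The weak dynamic programming principle holds for given data if, for each $(s,x)$, we have $\PP^{s,x}$-a.s.
\begin{equation}\label{dpp}
\uV(t,X_t)\le Y_t\le\oV(t,X_t)\quad\text{for all }t\in[s,T].
\end{equation}
\end{Definition}

\begin{Remark}\label{dense}{\rm
Since $Y$ is right-continuous and $\oV$ is USC, the upper bound in \eqref{dpp} holds along a path as soon as it holds at a dense set of times.}
\end{Remark}

\begin{Theorem}{\rm (Converse to dynamic programming)}\label{converse}
For any selection, the following are equivalent:
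\begin{enumerate}
\item for all data, $\oV$ is a viscosity sub-solution of \eqref{pde};
\item for all data, $\uV$ is a viscosity super-solution of \eqref{pde};
\item for all data, the weak dynamic programming principle holds.
\end{enumerate}
More precisely, let $\varepsilon\ge0$. Assume that, for all $[0,1]$-valued data, \eqref{pde} has a USC sub-solution $w$ with $|w-\oV|\le\varepsilon$. Then, for all such data, all $(s,x)$ and all $t\in[s,T)$,
\begin{equation}\label{stability}
\E^{s,x}\Big[\big((Y_t-\oV(t,X_t))^+\big)^2\Big]\le4\varepsilon .
\end{equation}
\end{Theorem}

We need two standard lemmas. The first is the usual passage from dynamic programming to the equation, stated locally for use in Section \ref{sec:counter}.

\begin{Lemma}\label{local}
Fix data and a relatively open set $O\subset[0,T)\times\R^d$. Assume that, for each $(s,x)\in O$, we have $Y_t\le\oV(t,X_t)$ before $(t,X_t)$ first leaves $O$. Then $\oV$ is a sub-solution in $O$. The symmetric statement holds for $\uV$.
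\end{Lemma}
\begin{proof}
We have $\oV\le u$. If the claim fails, then $\oV-\varphi$ has a strict local maximum, equal to zero, at a point of $O$ where $\varphi>l$ and $\varphi_t+L_t\varphi<0$. Choose $\eta>0$ and a relatively open ball $B$ around this point, with $\overline B\subset O$, such that
$$\varphi_t+L_t\varphi\le0\ \text{ and }\ \varphi\ge l+2\eta\ \text{ on }\overline B,\qquad\oV\le\varphi-\eta\ \text{ on }\partial B.$$
For $(s,x)\in B$, let $\theta$ be the first time at which $(t,X_t)\in\partial B$ or $Y_t\le l(t,X_t)+\eta$. Then $Y_\theta\le\varphi(\theta,X_\theta)-\eta$. Lemma \ref{value}(iii) and It\^o's formula give $V(s,x)\le\E[Y_\theta]\le\varphi(s,x)-\eta$. Hence $\oV\le\varphi-\eta$ on $B$, a contradiction.
\end{proof}

The second lemma is the only consequence of the equation that we use in the opposite direction. It resembles the weak time consistency of risk measures \cite{Weber}.

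\begin{Lemma}\label{max}
Let $w$ be a bounded USC sub-solution of \eqref{pde}, $r\in(0,T)$ and $c\in\R$. If $l\le c$ on $[0,r]\times\R^d$ and $w(r,\cdot)\le c$, then $w\le c$ on $[0,r]\times\R^d$.
\end{Lemma}
\begin{proof}
For large $K$, the function $\psi:=e^{-Kt}(1+|x|^2)$ satisfies $\psi_t+L_t\psi<0$. If the claim fails, then, for small $\eta>0$, $w-c-\eta\psi$ attains a positive maximum over $[0,r]\times\R^d$. It does so before time $r$, at a point where $w>l$. Testing with $\eta\psi$ gives a contradiction.
\end{proof}

\noindent\emph{Proof of Theorem \ref{converse}}.
Items (i) and (ii) are equivalent by symmetry, and they follow from (iii) by Lemma \ref{local}. It remains to prove \eqref{stability}. Indeed, any data become $[0,1]$-valued after an increasing affine change, so the case $\varepsilon=0$, Remark \ref{dense} and symmetry show that (i) implies (iii).

Fix $[0,1]$-valued data, $(s,x)$, $t\in[s,T)$ and $c\in(0,1)$. Let $D$ be a compact subset of the open set $G:=\{y:\oV(t,y)<c\}$, and put
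$$A:=\{Y_t>c,\ X_t\in D\}\in\F_t.$$

\noindent{\bf Step 1.} \emph{An auxiliary game.}
We offer the maximizer the amount $c$ at time $t$. Shortly afterwards, we let the minimizer stop for free outside $G$. The original game is then resumed.

Let $\phi:\R^d\to[0,1]$ be continuous, compactly supported in $G$ and equal to one near $D$. Take $\delta>0$ so small that $t+3\delta<T$ and $V<c$ on $[t,t+3\delta]\times\mathrm{supp}\,\phi$. Let $\chi_0+\chi_1+\chi_2=1$ be the continuous partition of unity on $[0,T]$ with
$$\chi_0=1\text{ on }[0,t],\qquad\chi_1=1\text{ on }[t+\delta,t+2\delta],\qquad\chi_2=1\text{ on }[t+3\delta,T],$$
which is affine on the two remaining intervals. Define
$$\tilde l:=\chi_0c+\chi_2l,\qquad\tilde u:=\chi_0+\chi_1\phi u+\chi_2u.$$
Then $(\tilde l,\tilde u,g)$ are $[0,1]$-valued data. Denote their pay-off by $\tilde R$ and their value by $\tilde V$.

\noindent{\bf Step 2.} \emph{The upper bound, from the equation.}
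After time $t+\delta$ we have $\tilde l\le l$ and $\tilde u\le u$, and so $\tilde V\le V$. Consequently,
$$\tilde V\le V\wedge(\phi u)\le c\quad\text{on }[t+\delta,t+2\delta]\times\R^d.$$
The USC envelope of $\tilde V$ is thus at most $c$ at time $r:=t+3\delta/2$. Also $\tilde l\le c$ up to time $r$. Apply Lemma \ref{max}, with the constant $c+\varepsilon$, to the sub-solution which the hypothesis provides for the auxiliary game. We get
\begin{equation}\label{upper}
\tilde V(s,x)\le c+2\varepsilon.
\end{equation}

\noindent{\bf Step 3.} \emph{The lower bound, from a strategy.}
Let $\tau\ge t$ be given by Lemma \ref{value}(ii) for the original game, with $\theta=t$ and some $\eta>0$. Put $\tilde\tau:=t$ on $A^c$ and $\tilde\tau:=\tau\vee(t+3\delta)$ on $A$. Let $\rho\ge s$ be any stopping time. On $A^c$, the pay-off $\tilde R(\tilde\tau,\rho)$ equals $c$ or $1$. We claim that
\begin{equation}\label{pathwise}
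\tilde R(\tilde\tau,\rho)\ge R(\tau,\rho\vee t)-o_\delta-\I_{E_\delta}\quad\text{on }A,
\end{equation}
where $o_\delta$ is the oscillation of $l(\cdot,X)$ on $[t,t+3\delta]$, and $E_\delta$ is the event that $\phi(X)$ is not identically one on that interval.

This is clear on $E_\delta$, and also when $\rho<t$, since the left side is then one. Otherwise $\tilde u\ge u$ along the path and $\tilde l=l$ at time $\tilde\tau$, so $\tilde R(\tilde\tau,\rho)\ge R(\tilde\tau,\rho)$. The last quantity equals $R(\tau,\rho)$ unless $\tau<\rho\wedge(t+3\delta)$. In that case it is at least
$$l(\tilde\tau\wedge\rho,X_{\tilde\tau\wedge\rho})\ge l(\tau,X_\tau)-o_\delta=R(\tau,\rho)-o_\delta .$$
This proves \eqref{pathwise}. Taking expectations, and then the infimum over $\rho$, gives
\begin{equation}\label{lower}
\tilde V(s,x)\ge c+\E[\I_A(Y_t-c)]-\eta-\E[o_\delta]-\PP(A\cap E_\delta).
\end{equation}

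\noindent{\bf Step 4.} \emph{Conclusion.}
Compare \eqref{upper} with \eqref{lower}. Let $\delta$ and $\eta$ tend to zero, and then let $D$ increase to $G$. We obtain
$$\E\big[(Y_t-c)^+\,\I_{\{\oV(t,X_t)<c\}}\big]\le2\varepsilon .$$
Integrating over $c\in(0,1)$ gives \eqref{stability}.
\hfill$\square$

\medskip

The following corollary applies, in particular, under the conditions of Theorem \ref{converse}.

\begin{Corollary}\label{strongmarkov}
Assume that the upper bound in \eqref{dpp} holds for all stopping data. Let $\mathcal C$ be the set of points at which $(t,y)\mapsto P^{t,y}$ is weakly continuous. Then, for each $(s,x)$ and each stopping time $\theta$, the conditional law of $X_{\theta\vee\cdot}$ given $\F_\theta$ equals $P^{\theta,X_\theta}$ a.s. on $\{(\theta,X_\theta)\in\mathcal C\}$.
\end{Corollary}
\begin{proof}
Let $Q$ be a regular version of the conditional law. Fix rational times $t_1<\dots<t_n$ and open boxes $U_i\subset\R^d$ with rational vertices. Let $\Sigma$ be the set of paths which lie in $U_i$ at time $t_i$ for all $i$. Put $K:=\bigcup_i\{t_i\}\times U_i^c$, and consider the stopping data $l_m:=(1-m\,\mathrm{dist}(\cdot,K))^+$, $g:=l_m(T,\cdot)$.

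Stopping at the first visit to $K$ shows that $Y_\theta\ge1-Q(\Sigma)$ on $\{\theta\le t_1\}$. On the other hand, $\max_rl_m(r,X_r)$ is a bounded continuous functional of the path. So, for $(t,y)\in\mathcal C$,
$$\oV(t,y)\le\E^{t,y}\Big[\max_{0\le r\le T}l_m(r,X_r)\Big],$$
and the right side decreases to $1-P^{t,y}(\Sigma)$ as $m\to\infty$. Hence, a.s. on $\{(\theta,X_\theta)\in\mathcal C\}$, we have $Q(\Sigma)\ge P^{\theta,X_\theta}(\Sigma)$ for all of the countably many sets $\Sigma$ with $t_1\ge\theta$.

By monotone limits, the inequality extends to arbitrary open boxes. It is an equality on the cells of any grid whose faces are null for $P^{\theta,X_\theta}$, because both measures have mass one. The finite-dimensional distributions at rational times therefore agree.
\end{proof}

\subsection{Feller selections and Stochastic Perron's method}
For $s\le r$ we write $P_{s,r}f(x):=\E^{s,x}[f(X_r)]$.

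\begin{Definition}
A selection is Feller if, for each $r\le T$ and each bounded continuous $f$, the function $(s,x)\mapsto P_{s,r}f(x)$ is continuous on $[0,r]\times\R^d$ and
$$\E^{s,x}[f(X_r)|\F^{s,x}_t]=P_{t,r}f(X_t)\quad\text{for all }s\le t\le r,\ x\in\R^d.$$
\end{Definition}

By tightness, it is enough to check this for $f\in C_c^\infty(\R^d)$.

We recall the envelopes of \cite{BS2}. The class $\mathcal V^+$ of stochastic super-solutions consists of the bounded continuous functions $w$ with $w\ge l$ and $w(T,\cdot)\ge g$ which have the following property: for each $(s,x)$ and each stopping time $\theta$, the process $w(\cdot,X)$ is a super-martingale between $\theta$ and
$$\rho^+:=\inf\{t\ge\theta:w(t,X_t)\ge u(t,X_t)\}\wedge T.$$
The class $\mathcal V^-$ is defined by symmetry. The envelopes are $v^+:=\inf_{w\in\mathcal V^+}w$, which is USC, and $v^-:=\sup_{w\in\mathcal V^-}w$, which is LSC.

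\begin{Theorem}\label{feller}
For any selection, the following are equivalent:
\begin{enumerate}
\item for all data, $V$ is a continuous viscosity solution of \eqref{pde};
\item for all data, $v^-=v^+$;
\item the selection is Feller.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Theorem \ref{converse}, item (i) says that all data have the property
\begin{equation}\label{star}
V\text{ is continuous, and }Y=V(\cdot,X)\text{ for each }(s,x).
\end{equation}

\noindent{\bf Step 1.} \emph{For fixed data, \eqref{star} is equivalent to $v^-=v^+$.}
Assume \eqref{star}. Since $Y$ is continuous, we can let $\eta\to0$ in Lemma \ref{value}(iii), and we find $V\in\mathcal V^-$. By symmetry, $V\in\mathcal V^+$. Thus $v^+\le V\le v^-$.

Without assuming \eqref{star}, take $w\in\mathcal V^+$ and $\theta=t$. For $\tau\ge t$ we have $R(\tau,\rho^+)\le w(\tau\wedge\rho^+,X_{\tau\wedge\rho^+})$. So $Y_t\le w(t,X_t)$, by Lemma \ref{value}(ii). By the Lindel\"of property, $v^+$ is the infimum of countably many such $w$. Using symmetry,
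$$v^-(t,X_t)\le Y_t\le v^+(t,X_t),\quad\text{and in particular}\quad v^-\le V\le v^+.$$
Both implications follow.

\noindent{\bf Step 2.} \emph{Item (i) implies (iii).}
Fix $f\in C^\infty_c(\R^d)$ and $r\le T$, and let $K:=\sup|L_tf|$. Consider the stopping data
$$l(t,x):=f(x)-K|t-r|,\qquad g:=l(T,\cdot).$$
The process $l(\cdot,X)$ is a sub-martingale before $r$ and a super-martingale after $r$. For $t\le r$, this gives $Y_t=\E[f(X_r)|\F_t]$ and $V(t,\cdot)=P_{t,r}f$. Hence $P_{t,r}f(x)$ is continuous, and $\E[f(X_r)|\F_t]\le P_{t,r}f(X_t)$. Replacing $f$ by $-f$ gives equality. Note that we have used only stopping data, continuity of $V$ and the upper bound in \eqref{dpp}.

\noindent{\bf Step 3.} \emph{Item (iii) implies (i).}
This is the classical direction. By backward induction, $Y^\pi_t=V^\pi(t,X_t)$ for a function $V^\pi$ which does not depend on $(s,x)$ and is continuous on each $[t_k,t_{k+1})\times\R^d$. By Lemma \ref{value}(i) and tightness, $V^\pi\to V$ locally uniformly as the mesh tends to zero. The partitions can be chosen to avoid any given time in $(0,T)$. Together with \eqref{terminal}, this shows that $V$ is continuous, and \eqref{star} follows.
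\end{proof}

\section{Optimal stopping and linear equations}

In the proof of Theorem \ref{converse}, the minimizer makes the states outside $G$ less valuable than those inside. Without a minimizer, we can try to make the states inside \emph{more} valuable, by offering there a large prize with a small probability. The game then almost always continues, and the prize acts like a running reward. This is reminiscent of the way in which many small obstacles produce an extra term in homogenization \cite{CM}. The lottery needs noise, so we assume that
\begin{equation}\label{N}
\text{for each }(s,x),\text{ the set }\{t:\sigma(t,X_t)\neq0\}\text{ is a.s. dense in }[s,T].
\end{equation}
This holds, for instance, if the matrix $\sigma$ is nowhere zero. Its rank may be one.

\begin{Theorem}\label{noise}
Assume \eqref{N}. If $\oV$ is a viscosity sub-solution for all stopping data, then the upper bound in \eqref{dpp} holds for all stopping data. If these values are also continuous, then the selection is Feller.
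\end{Theorem}
\begin{proof}
The second claim follows from the first, by Step 2 of the previous proof. For the first, we may take $l$ and $g$ to be $[0,1]$-valued. Fix $(s,x)$, $t\in[s,T)$ and $c\in(0,1)$. Let $B$ be a closed ball and $e$ a unit vector such that $\oV(t,\cdot)<c$ and $\sigma(t,\cdot)^Te\neq0$ on $B$. Let $B'$ be the concentric ball of half the radius. We show that
$$A:=\{Y_t>c,\ X_t\in B'\}$$
is a null set. A countable covering then gives $Y_t\le\oV(t,X_t)$ a.s. on $\{\sigma(t,X_t)\neq0\}$. The set in \eqref{N} is open, so its rational points are dense, and Remark \ref{dense} finishes the proof.

\noindent{\bf Step 1.} \emph{The lottery.}
Fix $\eta>0$. For $a,\delta>0$, put $r:=t+3\delta$ and $\xi(y):=a\langle e,y\rangle/\sqrt\delta$. Let $k$ be smooth and $1$-periodic, with mean $\bar k$. If $a$ is large, and then $\delta$ is small, we claim that
\begin{equation}\label{equi}
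\big|\E[k(\xi(X_r))|\F_{t'}]-\bar k\big|\le\eta\quad\text{on }\{X_{t'}\in B\},
\end{equation}
for all $t'\in[t,t+2\delta]$ and all weak solutions started no later than $t'$.

Indeed, continuity and linear growth of the coefficients imply that, on this event,
$$\E\big[|X_r-X_{t'}-\sigma(t,X_{t'})(W_r-W_{t'})|\,\big|\,\F_{t'}\big]=o(\sqrt\delta)$$
uniformly. For fixed $a$, we may therefore replace $\xi(X_r)$, at a cost $o(1)$, by a conditionally Gaussian variable of variance at least $a^2\min_B|\sigma(t,\cdot)^Te|^2$. The Fourier series of $k$ shows that the resulting expectation tends to $\bar k$, uniformly, as $a\to\infty$. This proves \eqref{equi}.

Choose smooth $1$-periodic functions $k,k'\ge0$ such that $k$ has mean one, $k'$ has mean at most $\eta$, and $k'\ge1$ on $\{k>0\}$. Choose a smooth $\phi$ with $\I_{B'}\le\phi\le\I_B$, and define the prize $\beta:=\phi\cdot(k\circ\xi)$. By It\^o's formula, $\E[|\phi(X_r)-\phi(X_{t'})|\,|\F_{t'}]\le C\sqrt\delta$. So \eqref{equi}, applied to $k$ and $k'$, gives for small $\delta$
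\begin{equation}\label{lottery}
\big|\E[\beta(X_r)|\F_{t'}]-\phi(X_{t'})\big|\le2\eta,\qquad\PP^{s,x}\big(A\cap\{\beta(X_r)>0\}\big)\le2\eta .
\end{equation}
Let $\tau\ge t$ be given by Lemma \ref{value}(ii), with $\theta=t$. We fix $\delta$ so small that, in addition, $t+4\delta<T$, $V<c$ on $[t,t+2\delta]\times B$, and
\begin{equation}\label{delay}
\E^{s,x}[\I_AR(\tau\vee r,T)]\ge\E^{s,x}[\I_AY_t]-2\eta .
\end{equation}
Finally, put $\Phi(t',y):=(\beta(y)-K|t'-r|)^+$. Since $\beta\in C^\infty_c(\R^d)$, the It\^o process $\beta(X)$ has bounded coefficients. We can thus fix $K$ so large that $\Phi$ vanishes for $|t'-r|\ge\delta$ and
\begin{equation}\label{spike}
\E\big[\sup\nolimits_{t'}\Phi(t',X_{t'})\big]\le\E[\beta(X_r)]+\eta
\end{equation}
for all weak solutions started no later than $t+2\delta$.

\noindent{\bf Step 2.} \emph{The two bounds.}
With $\chi_0$ as in the proof of Theorem \ref{converse}, let $\tilde V$ be the value for the stopping data given by $g$ and
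$$\tilde l:=\chi_0(1+c)+(1-\chi_0)l+\Phi .$$
By \eqref{lottery} and \eqref{spike},
$$\tilde V\le V+\phi+3\eta\le1+c+3\eta\quad\text{on }[t+\delta,t+2\delta]\times\R^d .$$
Since $\tilde l\le1+c$ up to time $t+2\delta$, Lemma \ref{max} gives $\tilde V(s,x)\le1+c+3\eta$.

Now stop at $t$ on $A^c$, at $r$ on $A\cap\{\beta(X_r)>0\}$, and at $\tau\vee r$ otherwise. The reward is $1+c$ on $A^c$. On $A$ it is at least $\beta(X_r)+R(\tau\vee r,T)-\I_{\{\beta(X_r)>0\}}$. By \eqref{lottery} and \eqref{delay},
$$\tilde V(s,x)\ge1+c+\E[\I_A(Y_t-c)]-6\eta .$$
Hence $\E[\I_A(Y_t-c)]\le9\eta$ for all $\eta>0$, and $A$ is null.
\end{proof}

The remaining player cannot be removed, because linear equations see only the one-dimensional marginals. The example below uses the equation of It\^o and Watanabe \cite{IW}. It is in the spirit of the processes in \cite{Feller, BLPS}, which imitate the marginals of a given Markov process.

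\begin{Proposition}\label{linear}
Let $d=d'=1$, $b(x)=3x^{1/3}$ and $\sigma(x)=3|x|^{2/3}$. There is a selection which satisfies \eqref{N} and is not Feller, but for which
$$v(s,x):=\E^{s,x}\Big[g(X_r)+\int_s^rf(t,X_t)\,dt\Big]$$
is a continuous viscosity solution of $-v_t-L_tv=f$ on $[0,r)\times\R$, for all $r\le T$ and all bounded continuous $f$ and $g$.
\end{Proposition}
\begin{proof}
Let $B$ be a Brownian motion with $B_s=x^{1/3}$, let $\zeta$ be its first zero, and let $S$ be an independent fair sign. Put $X_t:=B_t^3$ for $t\le\zeta$ and $X_t:=S|B_t|^3$ for $t>\zeta$. By It\^o's formula, $X$ solves \eqref{sde}, with $dW=dB$ before $\zeta$ and $dW=S\,\mathrm{sgn}(B)\,dB$ after $\zeta$. Clearly \eqref{N} holds.

The processes $B^3$ form a Feller selection for the same equation, and $X_t$ has the same law as $B_t^3$. So $v$ can be computed from that Feller selection, and it is a continuous viscosity solution by the usual argument. However, $X^{0,0}$ never changes sign, while $\PP^{t,y}(X_T<0)>0$ for $y>0$ and $t<T$. Thus the Markov property fails.
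\end{proof}

\begin{Remark}{\rm
For this equation, $B^3$ and $B^3_{\cdot\wedge\zeta}$ are two different Feller selections. By Theorem \ref{feller}, the Stochastic Perron's method gives the values of all games for each of them, although comparison fails for some data.}
\end{Remark}

\section{Optimal stopping without noise}\label{sec:counter}

Assumption \eqref{N} cannot be dropped, so Theorem \ref{feller} does need both obstacles.

\begin{Theorem}\label{counter}
There are continuous coefficients of linear growth on $\R^4$, and a selection which is not Feller, such that $V$ is a continuous viscosity solution of \eqref{pde} for all stopping data.
\end{Theorem}

In the example, a player who reaches a certain plane early is later given a hint about the future. The hint is better if the plane is reached earlier, so the value on the plane can strictly decrease in time even where it is not optimal to stop. We arrange that, wherever the hint has any worth, the value has a cusp across the plane. No test function then touches it from above.

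The proof of Theorem \ref{noise} shows that the advantage cannot be carried through a time at which there is noise. We therefore need a random Feller process which solves an ordinary differential equation.

\subsection{A Feller process without noise}
Continuous strong Markov processes of finite variation which are not deterministic go back to Salisbury \cite{Salisbury}. We need both the vector field and the transition kernels to be continuous, so we give a construction. It uses the balayage kernels of Chacon and Walsh \cite{CW} and the Lipschitz kernels of Kellerer \cite{Kellerer}.

\begin{Lemma}\label{martingale}
There exist a real Markov process $(N_t)_{0\le t\le1}$ with continuous paths, whose transition kernels $\Pi_{s,t}(y,\cdot)$ are weakly continuous in $(s,y)$, and a function $H\in C^1([0,1]\times\R)$, such that:
\begin{enumerate}
\item Started from $(0,0)$, $N$ is a non-constant martingale with $|N|\le1$, and its paths lie in a compact set $\mathcal K_0\subset\{\gamma\in C[0,1]:\gamma(0)=0\}$.
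\item Each $H(t,\cdot)$ is an increasing bijection of $\R$, $H(0,y)=y$, and $\partial_tH$ is bounded.
\item From any initial condition, $dH(t,N_t)=\partial_tH(t,N_t)\,dt$.
\end{enumerate}
\end{Lemma}
\begin{proof}
{\bf Step 1.} \emph{The kernels.}
For Markov kernels on $\R$, let $\mathbf d(P,P')$ be the supremum over $y$ of the Wasserstein-$1$ distance between $P(y,\cdot)$ and $P'(y,\cdot)$. Call a kernel Lipschitz if it preserves the class of $1$-Lipschitz functions. For such kernels,
\begin{equation}\label{product}
\mathbf d(P_1\cdots P_n,\ P_1'\cdots P_n')\le\sum\nolimits_i\mathbf d(P_i,P_i').
\end{equation}
For a closed interval $J\subset[-1,1]$, let $Q_J$ send each point of $J$ to the two endpoints, preserving the mean, and fix all other points. It acts on functions by linear interpolation on $J$, so it is Lipschitz.

Let $J^-$ and $J^+$ be the left and right two-thirds of $J$, and let $P=Q_{J^-}Q_{J^+}Q_{J^-}\cdots$ have $m\ge2$ factors. After two factors, the mass in the interior of $J$ sits at a trisection point, and each further factor halves it. Since $PQ_J=Q_J$, we get $\mathbf d(P,Q_J)\le2^{3-m}$.

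We now define generations of boxes, starting from $[0,1]\times[-1,1]$. A box $I\times J$ of generation $n-1$ has $m_n$ children $I_1\times J^-,\ I_2\times J^+,\ I_3\times J^-,\dots$. Here $I_1<I_2<\cdots$ are disjoint non-degenerate closed intervals in the interior of $I$, of total length at most $|I|/2$. Generation $n$ has $M_n:=m_1\cdots m_n$ boxes, of height $2(2/3)^n$. Choose $m_n$ so that $M_{n-1}2^{3-m_n}\le4^{-n}$.

Let $\Pi^n_{s,t}$ be the product, in chronological order, of the kernels $Q_J$ over the boxes $I\times J$ of generation $n$ for which the midpoint of $I$ lies in $(s,t]$. At most two intervals of generation $n-1$ meet $(s,t]$ without being contained in it. So \eqref{product} gives
$$\mathbf d(\Pi^n_{s,t},\Pi^{n-1}_{s,t})\le4^{-n}+4(2/3)^{n-1},\qquad\mathbf d(\Pi^n_{0,1},\Pi^{n-1}_{0,1})\le4^{-n}.$$
The limits $\Pi_{s,t}$ therefore exist. They are Lipschitz, preserve the mean and satisfy the Chapman--Kolmogorov equations. Also $\mathbf d(\Pi_{0,1},Q_{[-1,1]})\le1/3$, so $\Pi_{0,1}(0,\cdot)\neq\delta_0$.

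\noindent{\bf Step 2.} \emph{The paths.}
Let $\mathcal K$ be the set of paths with the following two properties for every $n$. The path is constant on the closure of each gap left by the time intervals of generation $n$. For each box $I\times J$ of generation $n$, it is either constant on $I$ or $J$-valued on $I$. The set $\mathcal K$ is closed. It is also equicontinuous, since a short time interval meets at most one box of generation $n$.

The kernels $\Pi_{s,t}$ respect these constraints. The associated Markov process, defined first on a countable dense set of times containing the initial time and all endpoints, therefore extends to a process $N$ with paths in $\mathcal K$. Equicontinuity also gives $\mathbf d(\Pi_{s,t},\mathrm{Id})\to0$ uniformly as $t-s\to0$. With the Lipschitz property, this proves continuity of the kernels. Item (i) is now clear.

\noindent{\bf Step 3.} \emph{The change of variable.}
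For $n\ge1$, let $\alpha_n:[0,1]\times\R\to[0,1]$ be smooth, vanish exactly on the boxes of generation $n$, and equal one when $t=0$ or $|y|\ge2$. Choose $c_n>0$, with sum one, decreasing so fast that $\sum c_n\|\partial_t\alpha_n\|_\infty<\infty$ and $M_n\varepsilon_n\to0$, where $\varepsilon_n:=\sum_{k>n}c_k$. Put
$$H(t,y):=\int_0^y\sum_nc_n\alpha_n(t,y')\,dy'.$$
For each $t$, the integrand vanishes at no more than one point. This gives (ii).

For $\gamma\in\mathcal K$, consider
$$H(t,\gamma_t)-H(s,\gamma_s)-\int_s^t\partial_tH(r,\gamma_r)\,dr.$$
This expression is additive over intervals and vanishes where $\gamma$ is constant. On the boxes of generation $n$ we have $0\le\partial_yH\le\varepsilon_n$. So each such box contributes at most $2\varepsilon_n+2|I|\,\|\partial_tH\|_\infty$ in absolute value. The total is at most $2M_n\varepsilon_n+2^{1-n}\|\partial_tH\|_\infty$, which tends to zero. This gives (iii).
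\end{proof}

Define a bounded continuous function $b_0$ by $b_0(t,H(t,y)):=\partial_tH(t,y)$. Then $H(t,N_t)$ solves $\dot x=b_0(t,x)$, and so does $H(t,y)$ for each constant $y$.

\subsection{The selection}
Every non-empty compact metric space is a continuous image of the Cantor set. Interpolating linearly across the gaps, we find a continuous map
$$e\mapsto(\tau^e,\gamma^e)\in[0,1]\times\{\gamma\in C[0,1]:\gamma(0)=0\}$$
on the unit circle whose range contains $[0,1]\times\mathcal K_0$. Let $F(a):=\tanh^3a$. Define $\Psi:\R^2\to\R^2$ by
$$\Psi(F(a)e):=\big((a\wedge\tau^e)^2,\ \gamma^e(a\wedge\tau^e)\big),\qquad a\ge0,\ |e|=1,$$
and let it be constant along rays for $|z|\ge F(1)$. Then $\Psi$ is bounded and continuous, and $\Psi(0)=0$.

Take $T=5$, and write the state as $(z,p)$, with $z\in\R^2$ and $p=(h,y)\in\R^2$. The \emph{reference selection} moves as follows. Coordinates which are not mentioned are frozen.
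\begin{enumerate}
\item On $[0,1]$, a point with $|z|<1$ moves along its ray, as $z_t=F(B_t)e$. Here $B$ is a Brownian motion absorbed at zero.
\item On $[1,2]$, $\dot p=-2p/\sqrt{|p|}$. This sends the closed unit disc to zero.
\item On $[2,3]$, $\dot p=\Psi(z)$.
\item On $[3,4]$, $\dot z=-2z/\sqrt{|z|}$.
\item On $[4,5]$, $\dot h=-2\sqrt{h^+}$. The coordinate $y$ is frozen while $h>0$. After that it moves as $N_{t-4}$, using randomness independent of $W$.
\end{enumerate}
In the first phase, $dz=\frac12F''(B)e\,dt+F'(B)e\,dW$. These coefficients are continuous in $z\in\R^2$, because $F'$ and $F''$ vanish at zero and at infinity. In the last phase, the actual fourth coordinate of $X$ is $H(t-4,y)$, which has drift $b_0(t-4,\cdot)$ and no noise. We keep using $y$ as its label.

We have thus described weak solutions of an equation whose coefficients have linear growth and are continuous within each phase. The time change $t\mapsto t-\frac1{2\pi}\sin2\pi t$, whose derivative vanishes at the integers, makes them continuous everywhere. None of the arguments below is affected by this time change, so we keep the original clock in the notation.

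Each phase has continuous transition kernels. With the augmented filtrations of $(X,W)$, the reference selection is therefore Feller. By Theorem \ref{feller}, its values $V^0$ are continuous viscosity solutions.

We now keep the processes and enlarge the filtrations. For an initial condition $(s,z,p)$, put
$$q:=\frac1{100},\qquad\lambda(t,p):=\frac{q^2}{20}\Big(\frac12-t\Big)^+(1-|p|)^+,\qquad\zeta:=\inf\{t\ge s:z_t=0\}.$$
If $\lambda(\zeta,p)>0$, then $X_4=0$ and $y_5=N_1$, where $N$ starts from $(0,0)$. At time $4$ we reveal a sign $S$ with
$$\PP(S=\pm1\,|\,X,W)=\tfrac12\big(1\pm\lambda(\zeta,p)\,y_5\big).$$
The process $W$ remains a Brownian motion, since its increments after time $1$ are independent of $(X,S)$. So this is again a selection. From the initial condition $(0,0,0)$ we have
$$\E[y_5|\F_4]=\lambda(0,0)\,S\,\E[N_1^2]\neq0,$$
whereas $y_5$ has mean zero from the initial condition $(4,0,0)$. Hence this selection is not Feller.

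\subsection{The viscosity property}
Fix stopping data. From now on $N$ starts from $(0,0)$. For $a\in[0,1]$, let $v(a,y)$ be the value of $V^0$ at time $4+a$ and state $z=0$, $h=0$, $y$. For a stopping time $\tau$ of $N$, let $\xi(\tau)$ be the reward for stopping at time $4+\tau$ in the state $(0,0,N_\tau)$. Then $v(\cdot,N)$ is the Snell envelope of $\xi$. With a hint of strength $\lambda\in[-1,1]$, the last phase is worth
$$U(\lambda):=\frac12\sup_\tau\E[(1+\lambda N_1)\xi(\tau)]+\frac12\sup_\tau\E[(1-\lambda N_1)\xi(\tau)].$$
The function $U$ is convex and even, and $U(0)=v(0,0)$. Put $\kappa:=U(q/5)-U(0)\ge0$. By convexity,
\begin{equation}\label{lip}
U\text{ is non-decreasing and }(10\kappa/q)\text{-Lipschitz on }[0,q/10].
\end{equation}
The key point is that entering the last phase at a random point of a well chosen path is worth at least as much as the hint.

\begin{Lemma}\label{ray}
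Let $\mu$ be a probability measure on $[0,1]$ with $\mu(\{1\})\ge q$. Then
$$\Gamma:=\max_{|e|=1}\int v\big(a\wedge\tau^e,\gamma^e(a\wedge\tau^e)\big)\,\mu(da)-v(0,0)\ \ge\ \kappa .$$
\end{Lemma}
\begin{proof}
Taking $\tau^e=0$ shows that $\Gamma\ge0$. Fix $\tau$, and put $D:=v(0,0)-\E[\xi(\tau)]\ge0$. Consider the Doob--Meyer decomposition of the bounded continuous super-martingale
$$v(a\wedge\tau,N_{a\wedge\tau})-v(0,0)=M_a-C_a .$$
The variable $v(0,0)+M_1-\xi(\tau)$ has mean $D$ and is at least $C_1\ge0$.

Every value of $(\tau,N)$ is of the form $(\tau^e,\gamma^e)$. Therefore
$$\hat M:=\int M_a\,\mu(da)=\int_0^1\mu([a,1])\,dM_a\ \le\ \Gamma+C_1 .$$
Since $\hat M$ has mean zero, $\E|\hat M|\le2(\Gamma+D)$. Let $\hat N:=\int_0^1\mu([a,1])^{-1}dN_a$. The integrand is deterministic and monotone, with values in $[1,1/q]$, so integration by parts gives $|\hat N|\le2/q$. Moreover, $\E[N_1M_1]=\E[\langle N,M\rangle_1]=\E[\hat N\hat M]$. Using $\E[N_1]=0$ and $|N_1|\le1$, we obtain
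$$|\E[N_1\xi(\tau)]|\le|\E[\hat N\hat M]|+D\le\frac5q(\Gamma+D).$$
Hence $\E[(1\pm\frac q5N_1)\xi(\tau)]\le v(0,0)+\Gamma$ for all $\tau$, which gives $\kappa\le\Gamma$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{counter}}.

\noindent{\bf Step 1.} \emph{Reduction to the first phase.}
We have $V\ge V^0$, with equality for $s\ge1/2$ and for $|p|\ge1$. For $t\le1$ and $|p|\le1$, the path from $(t,0,p)$ is deterministic until time $4$. Let $m(t,p)$ be the maximum of $l$ along it. Then
\begin{equation}\label{plane}
V(t,0,p)=m(t,p)\vee U(\lambda(t,p)),\qquad V^0(t,0,p)=m(t,p)\vee U(0).
\end{equation}
In the same way, for any initial condition with $s<1$, we have $Y_1=V^0(1,X_1)+\Delta(\zeta\wedge1,p)$, where
$$\Delta(t,p):=\big(m(1,p)\vee U(\lambda(t,p))\big)-\big(m(1,p)\vee U(0)\big)$$
for $|p|\le1$, and $\Delta:=0$ otherwise. The function $\Delta$ is continuous, and non-increasing in $t$. On $[s,1]$, the process $Y$ is the Snell envelope of a Brownian stopping problem with obstacle $l$ and terminal reward $Y_1$.

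Realize all these problems with one Brownian motion on $[0,1]$. If the initial conditions converge, then the paths on $[0,1]$ converge uniformly and the times $\zeta\wedge1$ converge, almost surely. The rewards for stopping at $\tau\vee s$ then converge uniformly in $\tau$. Thus $V$ is continuous for $s<1$, and so everywhere.

The Markov property of Brownian motion gives $Y_t=V(t,X_t)$ for $t<\zeta\wedge1$. For $\zeta\le t<1$, monotonicity of $\Delta$ gives $Y_t\ge V(t,X_t)$. By Lemma \ref{local}, $V$ is a super-solution on $\{t<1\}$ and a sub-solution on $\{t<1,\ z\neq0\}$. On $\{t>1/2\}$ it coincides with the solution $V^0$. Only the sub-solution property on the plane $\{z=0\}$ is left.

\noindent{\bf Step 2.} \emph{The cusp.}
Let a test function touch $V$ from above at $(t,0,p)$. If $V=V^0$ at this point, then it also touches $V^0$ from above, and the required inequality holds. Otherwise, by \eqref{plane},
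$$t<1/2,\qquad|p|<1,\qquad\kappa>0,\qquad V(t,0,p)=U(\lambda(t,p)).$$
We show that this case is impossible.

Start from $(t,F(a)e,p)$, with $0<a\le1$. The reflection principle gives
$$\PP(B_1\ge1)=\PP(|W_1-W_t-1|\le a)\ge2qa,\qquad\PP(\zeta>t+r)\le a/\sqrt r\quad(0<r\le1-t).$$
In particular, $2qa\le\PP(\zeta>1)\le2a$ and $\E[\zeta\wedge1-t]\le2a$. The law $\mu$ of $B_1\wedge1$ given $\{\zeta>1\}$ does not depend on $e$, and $\mu(\{1\})\ge q$. Choose $e=e(a)$ attaining the maximum in Lemma \ref{ray}.

On $\{\zeta\le1\}$ we have $Y_1\ge U(\lambda(\zeta,p))$. On $\{\zeta>1\}$, put $\theta:=B_1\wedge\tau^e$. The last four phases bring the state deterministically to $(0,0,\gamma^e(\theta))$ at time $4+\theta$, so that $Y_1\ge v(\theta,\gamma^e(\theta))$. Waiting until time $1$, and using Lemma \ref{ray} and \eqref{lip}, we find
\begin{align*}
V(t,F(a)e,p)&\ge\E[U(\lambda(\zeta,p))]+\kappa\,\PP(\zeta>1)\\
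&\ge U(\lambda(t,p))-\frac{10\kappa}q\cdot\frac{q^2}{20}\cdot2a+2\kappa qa\\
&=V(t,0,p)+\kappa qa .
\end{align*}
But $|F(a)e|\le a^3$. Letting $a\to0$, we see that no function which is Lipschitz in $z$ can touch $V$ from above at $(t,0,p)$.
\hfill$\square$

\begin{Remark}{\rm
By Theorem \ref{feller}, some Dynkin game for this selection has a value which is not a continuous viscosity solution. The Markov property fails here through the filtrations which, as in \cite{BS2}, are part of the selection. We do not know whether such an example exists when each filtration is generated by $X^{s,x}$ alone.}
\end{Remark}

\begin{thebibliography}{99}

\bibitem{BS1} E. Bayraktar and M. S\^{\i}rbu, \emph{Stochastic Perron's method and verification without smoothness using viscosity comparison: the linear case}, Proc. Amer. Math. Soc. \textbf{140} (2012), 3645--3654.

\bibitem{BS2} E. Bayraktar and M. S\^{\i}rbu, \emph{Stochastic Perron's method and verification without smoothness using viscosity comparison: obstacle problems and Dynkin games}, Proc. Amer. Math. Soc. \textbf{142} (2014), 1399--1412.

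\bibitem{BLPS} M. Beiglb\"ock, G. Lowther, G. Pammer and W. Schachermayer, \emph{Faking Brownian motion with continuous Markov martingales}, arXiv:2109.12927.

\bibitem{BT} B. Bouchard and N. Touzi, \emph{Weak dynamic programming principle for viscosity solutions}, SIAM J. Control Optim. \textbf{49} (2011), 948--962.

\bibitem{CW} R. V. Chacon and J. B. Walsh, \emph{One-dimensional potential embedding}, S\'eminaire de Probabilit\'es X, Lecture Notes in Math. 511, Springer, 1976, 19--23.

\bibitem{CM} D. Cioranescu and F. Murat, \emph{A strange term coming from nowhere}, Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 45--93.

\bibitem{CK} C. Costantini and T. G. Kurtz, \emph{Viscosity methods giving uniqueness for martingale problems}, Electron. J. Probab. \textbf{20} (2015), no. 67.

\bibitem{CN} D. Criens and L. Niemann, \emph{Markov selections and Feller properties of nonlinear diffusions}, arXiv:2205.15200.

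\bibitem{DQS} R. Dumitrescu, M.-C. Quenez and A. Sulem, \emph{Mixed generalized Dynkin game and stochastic control in a Markovian framework}, arXiv:1508.02742.

\bibitem{EP} E. Ekstr\"om and G. Peskir, \emph{Optimal stopping games for Markov processes}, SIAM J. Control Optim. \textbf{47} (2008), 684--702.

\bibitem{Feller} W. Feller, \emph{Non-Markovian processes with the semigroup property}, Ann. Math. Statist. \textbf{30} (1959), 1252--1253.

\bibitem{IW} K. It\^o and S. Watanabe, \emph{Introduction to stochastic differential equations}, Proceedings of the International Symposium on Stochastic Differential Equations (Kyoto, 1976), Wiley, 1978.

\bibitem{Kellerer} H. G. Kellerer, \emph{Markov-Komposition und eine Anwendung auf Martingale}, Math. Ann. \textbf{198} (1972), 99--122.

\bibitem{Kifer} Y. Kifer, \emph{Dynkin games and Israeli options}, arXiv:1209.1791.

\bibitem{Krylov} N. V. Krylov, \emph{On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes}, Math. USSR-Izv. \textbf{7} (1973), 691--709.

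\bibitem{LM} J.-P. Lepeltier and M. A. Maingueneau, \emph{Le jeu de Dynkin en th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski}, Stochastics \textbf{13} (1984), 25--44.

\bibitem{PCP} J. Park, D. Criens and H. Park, \emph{Sublinear Markov semigroups beyond uniqueness}, arXiv:2609.37881.

\bibitem{Salisbury} T. S. Salisbury, \emph{An increasing diffusion}, Seminar on Stochastic Processes, 1984, Birkh\"auser, 1986, 173--194.

\bibitem{Stettner} \L. Stettner, \emph{Zero-sum Markov games with stopping and impulsive strategies}, Appl. Math. Optim. \textbf{9} (1982), 1--24.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Weber} S. Weber, \emph{Distribution-invariant risk measures, information, and dynamic consistency}, Math. Finance \textbf{16} (2006), 419--441.

\end{thebibliography}

\end{document}
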